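# The reach of the GINARMA class: exact representation, limits in distribution and forecasting of count time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GINARMA class of Bracher and Sobolová contains thinning-based INAR models and linear compound Poisson INGARCH models. We study how far this unification extends, and find that the answer depends on what "contains" means. *Exactly:* suppose a stationary series is a sum of independent outbreaks of finite mean size, started by i.i.d. imports that are counted on arrival. If its conditional distributions lie in a tame family (such as a compound Poisson family with fixed cluster law and full support, or a power series family with full support), then it is a linear autoregression with independent thinnings. Nothing is assumed about the link function, its memory or the structure of an outbreak. *In distribution:* the limits of GINARMA models with compound Poisson imports are precisely the stationary infinitely divisible count series. A Poisson autoregression with summable autocovariances is a limit of GINARMA models, with any import laws, if and only if it is a subcritical linear one. *In forecasting:* every stationary count series with finite mean can be forecast arbitrarily close to optimally, in long-run logarithmic score, by a GINARMA model with any prescribed reproductive number in $(0,1)$.

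## 1 Introduction

Models for count time series come mainly from two traditions [8]. In INAR-type models, individuals reproduce independently through thinning operations [1, 10, 11, 16]. In INGARCH-type models, one chooses a conditional distribution and links its parameter to past counts [9, 12, 13]. Linear Poisson INGARCH models are known to belong to both [12, 15, 18], in parallel with the cluster representation of Hawkes processes [14].

Extending [4], Bracher and Sobolová [5] brought the two traditions together in their GINARMA class. They point out that it leaves out log-linear models [13], other nonlinear links, and the negative binomial model of Zhu [24]. Could a richer thinning model bring these in? This cannot be dismissed on the ground that branching is linear. Once a branching process has hidden states, its conditional mean given the observed past is in general a nonlinear function of that past.

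We answer the question at three levels.

- **Exact representation.** For tame conditional families, a model made of independent outbreaks with observed imports is a count autoregression only if it is linear with independent thinnings (Theorem 1). In particular, no hidden structure within outbreaks can produce the omitted models.
- **Limits in distribution.** With compound Poisson imports, the closure of the GINARMA class consists of all stationary infinitely divisible count series (Theorem 2). Even with arbitrary imports, the closure contains no nonlinear Poisson autoregression with summable autocovariances (Theorem 3).
- **Forecasting.** In long-run logarithmic score, the class approximates every stationary count series with finite mean (Theorem 4). This includes nonlinear, bounded and negatively correlated series.

The closest earlier classification we know is that of Wolpert and Brown [23], who describe the infinitely divisible count series that are Markov and time-reversible. We assume neither property. Bickel and Bühlmann [3] determined the closure of real-valued linear processes and found Poisson sums of arbitrary stationary processes in it. Their idea of inserting long sample paths at rare random times underlies Theorems 2 and 4. Here the paths must be generated by a branching mechanism in which all individuals have the same offspring law.

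Section 2 fixes definitions. Sections 3, 4 and 5 treat the three levels in turn, and Section 6 lists what remains open. All proofs are in the Supplement.

## 2 Preliminaries

A *count series* is a strictly stationary process $\{X_t,t\in\mathbb Z\}$ with values in $\mathbb N_0$. We write $\mathcal F_t=\sigma(X_s,s\le t)$, $X_{s:t}=(X_s,\dots,X_t)$, and $|y|$ for the sum of the entries of $y$. Laws on $\mathbb N_0$ are identified with their probability generating functions (pgfs). The point mass at zero counts as a Poisson law.

### 2.1 GINARMA models and outbreak representations

The GINARMA($p,q$) model [5] is given by

$$
X_t=\theta*\Big[\Big(1-\sum_{j=1}^q\beta_j\Big)\circ E_t+\varepsilon_t\Big],\qquad
E_t=\sum_{j=1}^q\beta_j\circ E_{t-j}+\sum_{i=1}^p\kappa_i\bullet X_{t-i}.\tag{1}
$$

The imports $\varepsilon_t$ are i.i.d. The thinnings $\circ$ of the hidden pool $E_t$ are jointly multinomial, and $\theta*$ replaces each unit by an independent cluster of mean size $\theta$. Each of the $X_t$ cases has an independent offspring vector with mean $(\kappa_1,\dots,\kappa_p)$, whose components may be dependent. All variances are finite, and each component with positive mean can take the value 1.

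By a *GINARMA model* we mean the stationary version with reproductive number $R_e=\theta\sum_i\kappa_i<1$, obtained by letting imports arrive at all $t\in\mathbb Z$. The next definition keeps only the independence of outbreaks.

**Definition 1.** A count series has an *outbreak representation* if it is distributed as

$$
X_t=\varepsilon_t+\sum_{s<t}\sum_{j=1}^{\varepsilon_s}C^{(s,j)}_{t-s}.\tag{2}
$$

Here the $\varepsilon_t$ are i.i.d. counts with finite mean. Independently of them, the $C^{(s,j)}$ are i.i.d. copies of an arbitrary random sequence $C=(C_1,C_2,\dots)$ of counts with $\mathbb E|C|<\infty$.

Every GINARMA model has this form: the imports are $\theta*\varepsilon_t$, and $C_i$ counts all descendants of a case that appear $i$ steps after it. The INARMA models of [10] also have it, as do branching models with any number of hidden compartments. The definition does require that imports are counted on arrival.

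An important special case is the *GINAR($\infty$) model with independent thinnings* [11, 15, 16]. Its imports have pgf $A$ and mean $\nu$. Independently for each lag $i$, a case has a number of children with pgf $B_i$ and mean $\alpha_i$, where $\sum_i\alpha_i<1$. Thus

$$
\mathbb E(w^{X_t}\mid\mathcal F_{t-1})=A(w)\prod_{i\ge1}B_i(w)^{X_{t-i}},\qquad
\mathbb E(X_t\mid\mathcal F_{t-1})=\nu+\sum_{i\ge1}\alpha_iX_{t-i}.\tag{3}
$$

It is the only count series with finite mean and these conditional laws (Supplement A.2).

### 2.2 Count autoregressions and response families

A count series has *response family* $\mathcal Q$ if the law of $X_t$ given $\mathcal F_{t-1}$ lies in $\mathcal Q$ almost surely. The parameter of that law may be any measurable function of the infinite past. If $\mathcal Q$ is the Poisson family, we speak of a *Poisson autoregression* and denote the conditional mean by $\lambda_t$.

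**Definition 2.** A *progression* is a sequence $(AB^m)_{m\in\mathbb N_0}$, where $A$ and $B\not\equiv1$ are pgfs. A family $\mathcal Q$ is *tame* if the following hold.

(i) It is closed under convergence in distribution.

(ii) Every member other than the point mass at zero has support $\mathbb N_0$.

(iii) Either $\mathcal Q$ contains no progression, or the functions $\log\phi$, $\phi\in\mathcal Q$, span a finite-dimensional space of functions on $[0,1]$.

**Lemma 1.** The following families are tame.

(a) The compound Poisson (CP) family $\{e^{\lambda(G(w)-1)}:\lambda\ge0\}$, for a fixed cluster pgf $G$ with $G(0)=0$ and $G'(0)>0$.

(b) The power series family $\{K(\zeta w)/K(\zeta):\zeta\ge0,\ K(\zeta)<\infty\}$, for a series $K$ with positive coefficients. Unless it is the Poisson family, it contains no progression.

(c) The mixed Poisson family $\{\mathbb E e^{\lambda\xi(w-1)}:\lambda\ge0\}$, for a fixed $\xi\ge0$ with mean 1 and variance in $(0,\infty)$. It contains no progression.

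(d) Any family satisfying (i) and (ii) that, apart from finitely many members, is indexed by $\lambda$ in an open interval, with each probability given by a finite expression in $\lambda$ built from constants, arithmetic operations, $\exp$ and $\log$.

Case (a) covers the usual CP-INGARCH responses. Case (b) covers one-parameter exponential families on $\mathbb N_0$ [9], including the Conway–Maxwell–Poisson family with fixed dispersion and the negative binomial family of [24]. Case (c) covers zero-inflated Poisson and Poisson–inverse Gaussian responses.

### 2.3 Infinitely divisible count series

We call a count series *infinitely divisible* if every vector $X_{1:n}$ is compound Poisson. Equivalently, for each $k$ it is a sum of $k$ i.i.d. count series. We use three classical facts.

- CP laws on $\mathbb N_0^n$ are closed under convergence in distribution.
- An infinitely divisible count series is distributed as the sum of the points of a Poisson process on $\mathbb N_0^{\mathbb Z}\setminus\{0\}$. The intensity $Q$, called the *Lévy measure*, is shift-invariant and has $Q(y_0>0)<\infty$ [19]. If the variance is finite, then $\operatorname{Cov}(X_0,X_k)=\int y_0y_k\,dQ$.
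- If a convolution of two laws on $\mathbb N_0$ is Poisson, then both are Poisson (Raikov's theorem [20]).

If the imports in (2) are CP, then $X$ is infinitely divisible.

## 3 Exact representation of count autoregressions

**Theorem 1.** Let $X$ be a count series with a tame response family. Then $X$ has an outbreak representation if and only if it is distributed as a GINAR($\infty$) model with independent thinnings. In that case (3) holds, and $AB_i^m$ belongs to the response family for all $i\ge1$ and $m\ge0$, with the $B_i$ taken to be 1 if $X\equiv0$.

**Corollary 1.**

(a) A count series with a response family as in Lemma 1(a) has an outbreak representation if and only if it has finite mean and its conditional mean is $\nu+\sum_i\alpha_iX_{t-i}$, with constants $\nu,\alpha_i\ge0$ and $\sum_i\alpha_i<1$.

(b) A count series with a non-Poisson response family as in Lemma 1(b) or (c) has an outbreak representation only if it is i.i.d.

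This is a converse to the construction in [5]. For the families (a)–(c), the serially dependent models common to both traditions are exactly the linear CP-INGARCH models with constant cluster law, allowing infinite order.

**Remark 1.** The theorem also applies from the thinning side. A GINARMA model can have a tame response family only if the numbers of direct secondary cases appearing at different lags are independent (Supplement B.3). This fails for the INARMA(1,1) model of [5] with $\beta>0$. It also fails for the INAR($p$) model of [1] when at least two coefficients are positive.

**Remark 2.** The proof examines $m$ simultaneous imports after a long run of zeros. Any departure from (3) first appears as a factor $1+t_mh(w)$ in a conditional pgf, where $t_m$ takes infinitely many values. A tame family cannot accommodate all these factors.

## 4 Limits in distribution

Throughout, a *limit* means a limit of all finite-dimensional distributions.

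### 4.1 A GINARMA model with offspring patterns

Both approximation results use the dependent offspring vectors admitted in [5].

**Definition 3.** Let $L,D\in\mathbb N$. Let $\omega$ be a finite measure on $\mathbb N_0^L\setminus\{0\}$ with finite support and positive mass at each unit vector. In the *pattern model*, a case at time $s$ launches a $\operatorname{Pois}(\omega(y)/D)$ number of copies of each pattern $y$ with each delay $u\in\{1,\dots,D\}$, all independently. Such a copy *starts* at $s+u$ and consists of $y_l$ children at time $s+u+l-1$, for $l=1,\dots,L$.

This is model (1) with $p=D+L-1$, all $\beta_j=0$, no compounding, and $R_e=\sum_y\omega(y)|y|$. Given all imports and pattern starts before $t$, the patterns starting at $t$ form a Poisson process with intensity

$$
\bar X_t\,\omega,\qquad \bar X_t=\frac1D\sum_{u=1}^DX_{t-u}.\tag{4}
$$

### 4.2 The closure under compound Poisson imports

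**Theorem 2.** A count series is a limit of GINARMA models with CP imports if and only if it is infinitely divisible. Pattern models with Poisson imports suffice.

No moment or mixing condition is imposed on the limit. The class thus relates to infinitely divisible count series as Gaussian ARMA models relate to stationary Gaussian series.

**Remark 3.** The closure contains integer-valued trawl processes with nonnegative jumps [2], including those with long memory. It contains under-reported versions of all GINARMA models with CP imports. It also contains the Poisson INMA(1) process, whose rapidly vanishing autocorrelations cannot be obtained from the INARMA(1,1) model of [5].

### 4.3 Poisson autoregressions in the closure

**Theorem 3.** Let $X$ be a Poisson autoregression.

(a) $X$ is a limit of GINARMA models, with arbitrary import laws, if and only if it is infinitely divisible. The same holds for limits of series with outbreak representations.

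(b) Suppose $X$ has finite variance and absolutely summable autocovariances. Then the conditions in (a) hold if and only if
$$\lambda_t=\nu+\sum_{i\ge1}\alpha_iX_{t-i}$$
with constants $\nu,\alpha_i\ge0$ and $\sum_i\alpha_i<1$.

(c) Suppose instead that $\lambda_t>0$ almost surely and that $\Pr(X_1=0\mid X_{-k:0}=0)\to1$ as $k\to\infty$. If the conditions in (a) hold, then
$$\lambda_t=\nu_t+\sum_{i\ge1}\alpha_iX_{t-i},$$
where the $\alpha_i\ge0$ are constants and $\nu_t\ge0$ is measurable with respect to $\bigcap_s\mathcal F_s$.

The assumption in (b) holds, for example, under geometric strong mixing with a moment of order above two. A nonlinear Poisson autoregression of this kind therefore has a finite-dimensional distribution at positive total variation distance from the entire GINARMA class.

Part (c) needs no moments. It concerns the opposite regime, in which there are no imports and outbreaks have no beginning, as for the critical Hawkes processes of [6]. As in a Wold decomposition, everything other than the linear term is determined by the remote past.

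## 5 Forecasting with GINARMA models

Let $P$ be the law of the data and $P^*$ that of a model. The long-run excess logarithmic score of the model's one-step forecasts is

$$
d(P\,\|\,P^*)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n
\mathbb E_P\log\frac{P(X_t\mid X_{1:t-1})}{P^*(X_t\mid X_{1:t-1})}\ \ge0 .
$$

This is also the expected loss in log-likelihood per observation. By Pinsker's inequality, $\sqrt{d/2}$ bounds the long-run mean total variation distance between the two forecast distributions.

**Theorem 4.** Let $P$ be the law of any count series with finite mean, and let $R\in(0,1)$ and $\delta>0$. There is a GINARMA model $P^*$ with geometric imports and $R_e=R$ such that $d(P\,\|\,P^*)<\delta$.

**Corollary 2.** There is a fixed countable mixture $\bar P$ of GINARMA models such that $d(P\,\|\,\bar P)=0$ for every count series with finite mean.

The step from Theorem 4 to Corollary 2 is Ryabko's mixture device [21].

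**Remark 4.** Theorems 3 and 4 do not conflict. A model may rarely generate long stretches resembling the data and still forecast well once it is conditioned on them.

**Remark 5.** Since $R$ is arbitrary, the best attainable expected log-likelihood per observation is the same for every value of $R_e$ in $(0,1)$. Likelihood comparisons over the full class therefore need restrictions on the order or the offspring law, or a penalty on them, to be informative about $R_e$. The models in the proof need not reproduce the mean of the data, so simulation-based checks can still reject them.

## 6 Discussion

For the standard response families, the linear compound Poisson models of [5] exhaust the overlap between outbreak models and serially dependent count autoregressions, up to infinite order. Taking limits enlarges the class to all infinitely divisible series, but adds no nonlinear Poisson autoregression with summable autocovariances. For forecasting, stationarity and a finite mean are the only requirements.

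Several questions are not settled here.

- Theorem 1 does not cover unreported imports or non-tame families, such as the negative binomial with both parameters varying freely. For Poisson responses with summable autocovariances, unreported CP imports are covered by Theorem 3.
- Theorem 3 is restricted to Poisson responses. We do not know whether the model of [24] is infinitely divisible.
- Parts (b) and (c) leave open the Poisson autoregressions whose Lévy measure charges both finitely and infinitely supported paths.
- We have not described the full closure under imports that are not CP.

Finally, Theorems 2 and 4 use high orders and many parameters. They describe what the class can do and make no claim of parsimony.

---

# Supplementary material

## A Proofs for Section 2

### A.1 Tame families, Lemma 1

Condition (ii) is clear in (a)–(c). In each case, a sequence of members whose parameter tends to infinity is not tight. A convergent sequence therefore has a subsequence with convergent parameter, and its limit is the member with the limiting parameter. In (b), this last step follows from the ratios of successive probabilities. This gives (i). It remains to check (iii).

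(a) The logarithms are multiples of $G-1$.

(b) Write $\log K(w)=\sum_jk_jw^j$, so that $k_1>0$. Along a progression with parameters $\zeta_m$, each $k_j\zeta_m^j$ with $j\ge1$ is affine in $m$. The case $j=1$ shows that $\zeta_m$ is affine, and it is not constant because $B\not\equiv1$. Hence $k_j=0$ for $j\ge2$, which is the Poisson family.

(c) Along a progression, the mean and variance are affine in $m$, and the mean is not constant. This contradicts the variance function $\lambda+\lambda^2\operatorname{Var}\xi$.

(d) Suppose the family contains a progression. Let $a_j$, $b_j$ and $c_j(\lambda)$ be the Taylor coefficients at 0 of $\log A$, $\log B$ and $\log\phi_\lambda$. Choose $j$ with $b_j\ne0$. For each $k$, the analytic function
$$(c_k(\lambda)-a_k)b_j-(c_j(\lambda)-a_j)b_k$$
has infinitely many zeros. By Wilkie's theorem [22], the zero set of such an expression is a finite union of points and intervals. The function thus vanishes identically. So every $\log\phi_\lambda$ lies in the span of $\log A$ and $\log B$. ∎

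### A.2 Uniqueness of the solution of (3)

Let $X$ satisfy (3) and have finite mean $\mu$. Then $\mu=\nu/(1-\sum_i\alpha_i)$. Given $\mathcal F_0$, equation (3) determines the law of the future. It is the law of the branching process $X^\circ$ generated by imports after time 0, plus the descendants of the cases up to time 0. At time $t$ these descendants have mean $\mu-\mathbb EX^\circ_t$, which tends to zero. By stationarity, the law of $X$ is the limit of the shifted laws of $X^\circ$. ∎

## B Proofs for Section 3

Let $X$ have the representation (2) and a tame response family $\mathcal Q$. Let $A$ be the pgf of the imports. Every member of $\mathcal Q$ has positive mass at zero. Hence all runs of zeros have positive probability, and $A(0)>0$.

Let $X^\circ_t$, $t\ge1$, count only the outbreaks imported from time 1 onwards. For a history $x\in\mathbb N_0^n$ of positive probability, let $\phi_x$ be the pgf of $X^\circ_{n+1}$ given $X^\circ_{1:n}=x$. For the empty history this is $A$.

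### B.1 Restarting the process

**Lemma S1.** Every $\phi_x$ belongs to $\mathcal Q$.

*Proof.* Write $X_t=X_t^\circ+U_t$ for $t\ge1$. The process $X^\circ$ is independent of the pair $(U,\mathcal F_0)$.

Condition on $X_{-k:0}=0$. This event is an intersection of independent events, one for each import time $s\le0$, and each has probability at least $A(0)$. For $-k\le s\le0$, the event is $\{\varepsilon_s=0\}$. A union bound over $s<-k$ gives

$$
\Pr(U_{1:n+1}\ne0\mid X_{-k:0}=0)\le\frac{(n+1)\,\mathbb E\varepsilon_0}{A(0)}\sum_{i>k}\mathbb EC_i\longrightarrow0 .
$$

So for each $\eta>0$, the event $\{\Pr(U_{1:n+1}\ne0\mid\mathcal F_0)\le\eta\}$ has positive probability. On it, the conditional law of $X_{1:n+1}$ is within $\eta$ of the law of $X^\circ_{1:n+1}$ in total variation.

For small $\eta$ and almost every past in this event, the history $x$ has positive conditional probability, and the law of $X_{n+1}$ given that past and $X_{1:n}=x$ lies in $\mathcal Q$. As $\eta\to0$, these laws converge to $\phi_x$. The claim follows because $\mathcal Q$ is closed. ∎

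### B.2 Rigidity, Theorem 1

A GINAR($\infty$) model has an outbreak representation by construction, so we prove the converse.

If $A\equiv1$, then $X\equiv0$ and there is nothing more to show. Otherwise each $\phi_x$ has $A$ as a convolution factor, so it has full support by Lemma S1 and condition (ii). By induction, all histories have positive probability.

**Step 1: the candidate model.** Let $G_n$ and $H_n$ be the joint pgfs of $X^\circ_{1:n}$ and $(C_1,\dots,C_n)$. Since $X_1^\circ=\varepsilon_1$,

$$
X^\circ_{2:n+1}\ \text{given}\ X_1^\circ=m\quad\text{has pgf}\quad G_nH_n^m.\tag{S1}
$$

Let $B_i$ be the pgf of $C_i$ given $C_1=\dots=C_{i-1}=0$. By (S1), the history $(m,0,\dots,0)$ of length $i$ has conditional pgf $AB_i^m$. Thus $AB_i^m\in\mathcal Q$, and in particular $B_i(0)>0$.

If all $B_i\equiv1$, then $C=0$ and $X$ is i.i.d., so we are done. Otherwise $\mathcal Q$ contains a progression. The span $V$ of its log-pgfs is then finite-dimensional, and it contains $\log A$ and all $\log B_i$.

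Let $X^*$ be the branching process started empty, with import pgf $A$ and independent numbers of children with pgfs $B_i$. We mark its quantities with a star. It satisfies (S1), and

$$
\phi_x^*=A\prod_{i=1}^nB_i^{x_{n+1-i}} .
$$

We show by induction on $n$ that $H_n=H_n^*$ and that $\phi_x=\phi_x^*$ for all histories of length $n$. The case $n=0$ is trivial.

**Step 2: a first discrepancy.** Assume the claim for lengths below $n$. Then $X^\circ_{1:n}$ and $X^*_{1:n}$ have the same law, so $G_n=G_n^*$. For $y\in\mathbb N_0^{n-1}$, put $p_m(y)=\Pr(X^\circ_{2:n}=y\mid X^\circ_1=m)$. With $z=(z_1,\dots,z_{n-1})$ and last variable $w$, (S1) reads

$$
G_nH_n^m=\sum_yp_m(y)\,z^y\phi_{(m,y)}(w),\qquad
G_n(H_n^*)^m=\sum_yp_m(y)\,z^y\phi^*_{(m,y)}(w).\tag{S2}
$$

It therefore suffices to prove $H_n=H_n^*$. Suppose this fails. Since $H_n^*(0)>0$, we can expand formally

$$
H_n/H_n^*=1+\sum_yz^yh_y(w).
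$$

We have $h_0=0$, because $\phi_{(1,0,\dots,0)}=AB_n=\phi^*_{(1,0,\dots,0)}$. Choose $y\ne0$ with $h_y\ne0$ and $|y|$ minimal.

The difference of the two series in (S2) equals $G_n(H_n^*)^m\{(H_n/H_n^*)^m-1\}$. Comparing coefficients of $z^y$ and using minimality gives

$$
p_m(y)\{\phi_{(m,y)}-\phi^*_{(m,y)}\}=m\,p_m(0)\,\phi^*_{(m,0)}\,h_y .
$$

The ratio $\phi^*_{(m,0)}/\phi^*_{(m,y)}$ does not depend on $m$. Hence, for one nonzero function $h$,

$$
\frac{\phi_{(m,y)}}{\phi^*_{(m,y)}}=1+t_mh,\qquad t_m=\frac{m\,p_m(0)}{p_m(y)},\qquad m\in\mathbb N_0.\tag{S3}
$$

By analyticity and continuity, (S3) holds on $[0,1]$. Its case $m=1$ shows that $h$ is continuous with $h(1)=0$. So $h$ is not constant.

**Step 3: the contradiction.** The ratio $p_m(y)/p_m(0)$ is the coefficient of $z^y$ in

$$
\frac{G_{n-1}(z)}{G_{n-1}(0)}\left(\frac{H_{n-1}(z)}{H_{n-1}(0)}\right)^m .
$$

It is therefore a polynomial in $m$. It is positive at every $m\in\mathbb N_0$, including $m=0$, because all histories have positive probability. So $t_m$ is a rational function of $m$ with $t_0=0<t_1$, and it takes infinitely many values.

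By Lemma S1 and (S3), all functions $\log(1+t_mh)$ lie in $V$. But for distinct nonzero values of $t_m$ they are linearly independent. Indeed, a relation would give $\sum_jc_j\log(1+t_{m_j}u)=0$ for all $u$ in the interval $h([0,1])$. The derivative in $u$ is a rational function with residue $c_j$ at $-1/t_{m_j}$, so all $c_j=0$. This contradicts $\dim V<\infty$ and completes the induction.

Thus $C$ is distributed as the sequence of descendants of one case in $X^*$. If $\alpha_i$ is the mean of $B_i$, then $1+\mathbb E|C|=\sum_{g\ge0}(\sum_i\alpha_i)^g$. This is finite, so $\sum_i\alpha_i<1$, and (2) is the asserted GINAR($\infty$) model. ∎

### B.3 Corollary 1 and Remark 1

In Corollary 1(a), $A$ and $AB_i$ lie in the CP family. So $B_i=e^{a_i(G-1)}$, where $a_i\ge0$ because $B_i(0)\le1$. The conditional mean is linear by (3). Conversely, a CP response with the stated conditional mean satisfies (3), and A.2 applies. In (b) there is no progression, so all $B_i\equiv1$.

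For Remark 1, let $F_n$ be the joint pgf of the direct secondary cases at lags $1,\dots,n$. Then

$$
H_n(z_1,\dots,z_n)=F_n\big(z_1H_{n-1}(z_2,\dots,z_n),\dots,z_{n-1}H_1(z_n),z_n\big).
$$

The substitution has an invertible Jacobian at 0, since all $H_j(0)>0$. So $H_1,\dots,H_n$ determine $F_n$, and B.2 gives $F_n=\prod_{i\le n}B_i(z_i)$. ∎

## C Proofs for Section 4

We write $\|\rho\|$ for the total mass of a measure $\rho$.

### C.1 The closure, Theorem 2

Models with CP imports are infinitely divisible, and this property passes to limits. Conversely, let $X$ be infinitely divisible, and let $Q_n$ be the Lévy measure of $X_{1:n}$. Convergence of finite-dimensional laws is metrizable, so we may approximate in stages.

**Step 1: patterns at a constant rate.** For a finite measure $\rho$ on $\mathbb N_0^L\setminus\{0\}$, let $W^\rho$ be the sum of patterns that start at each time according to independent Poisson processes with intensity $\rho$.

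Take $\rho=Q_L/L$ and fix $n\le L$. There are $L-n+1$ starting times whose pattern covers $\{1,\dots,n\}$. By stationarity, each contributes $Q_n/L$ to the Lévy measure of $W^\rho_{1:n}$. The other $2(n-1)$ relevant starting times contribute mass at most $\|Q_n\|/L$ each. Hence $W^\rho\to X$ as $L\to\infty$.

For fixed $L$, the law of $W^\rho_{1:n}$ is continuous in $\rho$ with respect to total variation. It thus suffices to approximate $W^\rho$ when $\rho$ has finite support and charges all unit vectors.

**Step 2: letting the cases launch the patterns.** Put $\mu=\sum_y\rho(y)|y|$ and take $R\in(0,1)$. Let $Y$ be the pattern model with $\omega=R\rho/\mu$ and Poisson imports of mean $\tau=(1-R)\mu$. It has $R_e=R$ and mean $\mu$.

Let $S$ be the total size of one outbreak. It is the total progeny of a subcritical Galton–Watson process whose offspring law has finite variance and does not depend on $D$. So $\mathbb ES^2$ is finite and does not depend on $D$. Let $S_s\le S$ count the cases that an outbreak imported at $s$ places in $\{1,\dots,D\}$. The variance formula for Poisson sums gives

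$$
\operatorname{Var}\Big(\sum_{u=1}^DY_u\Big)=\tau\sum_s\mathbb ES_s^2\le\tau\sum_s\mathbb E(SS_s)=\tau D\,\mathbb ES^2 .
$$

Thus $\operatorname{Var}\bar Y_t\le\tau\,\mathbb ES^2/D$.

By (4), patterns start in $Y$ with conditional intensity $(R\bar Y_t/\mu)\rho$. Couple these starts successively with those of $W^\rho$ at times $2-L,\dots,n$. If they all agree and there is no import at times $1,\dots,n$, then $Y_{1:n}=W^\rho_{1:n}$. The total variation distance is therefore at most

$$
(n+L)\,\|\rho\|\left\{1-R+\frac1\mu\sqrt{\frac{\tau\,\mathbb ES^2}{D}}\right\}+n(1-R)\mu .
$$

Let $D\to\infty$ and then $R\to1$. ∎

### C.2 Arbitrary import laws, Theorem 3(a)

One direction is Theorem 2. For the other, let $X^{(k)}\to X$, where $X^{(k)}$ has an outbreak representation with imports $\varepsilon^{(k)}$.

Since $\varepsilon_1^{(k)}\le X_1^{(k)}$, we may pass to a subsequence along which $(X^{(k)},\varepsilon_1^{(k)})$ converges in law to some $(X,\varepsilon)$. Independence passes to the limit, so $\varepsilon$ is independent of the pair $(\mathcal F_0,X_1-\varepsilon)$. Its law is thus a convolution factor of $\operatorname{Pois}(\lambda_1)$. By Raikov's theorem it is $\operatorname{Pois}(\tau)$ for some $\tau\ge0$. Let $\Delta_k\to0$ be the total variation distance between the laws of $\varepsilon_1^{(k)}$ and $\varepsilon$.

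Fix $n$ and write $X^{(k)}_{1:n}=\sum_{s\le n}V_s$, where $V_s$ is the contribution of the imports at time $s$. The $V_s$ are independent. With $v_s=\Pr(V_s\ne0)$,

$$
\exp\Big(-\sum_sv_s\Big)\ge\Pr(X^{(k)}_{1:n}=0)\longrightarrow\Pr(X_{1:n}=0)>0 .
$$

So $\sum_sv_s\le M$ for some constant $M$ and all large $k$. Fix $\eta>0$ and modify the summands as follows.

- At most $M/\eta$ indices have $v_s>\eta$. For each, replace the number of imports by a $\operatorname{Pois}(\tau)$ variable. This costs at most $\Delta_k$ in total variation.
- For every other index, replace $V_s$ by the sum of a $\operatorname{Pois}(1)$ number of independent copies. This costs at most $v_s^2$, by comparing $\operatorname{Bernoulli}(v_s)$ with $\operatorname{Pois}(v_s)$ [17].

The resulting vector is CP and lies within $M\Delta_k/\eta+M\eta$ of $X^{(k)}_{1:n}$. Letting $k\to\infty$ and then $\eta\to0$ shows that $X_{1:n}$ is CP. ∎

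### C.3 Summable autocovariances, Theorem 3(b)

If $\lambda_t$ has the stated form, then by A.2 the series has an outbreak representation with Poisson imports. So it is infinitely divisible.

Conversely, let $X$ have Lévy measure $Q$. Then

$$
\int y_0|y|\,dQ=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k)<\infty .
$$

By shift invariance, $Q$-almost every path has finite support.

Group the points of the Poisson process by the first time at which they are nonzero. The groups are independent and are shifted copies of one another in law. Each has finite intensity, namely a shift of the restriction $Q^0$ of $Q$ to paths beginning at 0.

The group beginning at time 1 contributes to $X_1$ a variable that is independent of the pair formed by $\mathcal F_0$ and the rest of $X_1$. By Raikov's theorem, this contribution is Poisson. It is also CP with Lévy measure $Q^0(y_0\in\cdot)$. Uniqueness of the Lévy measure gives $y_0=1$ for $Q^0$-almost every path.

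So $X$ has an outbreak representation with Poisson imports, and $\mathbb E|C|<\infty$ because $X$ has finite mean. Corollary 1(a) with $G(w)=w$ completes the proof. ∎

### C.4 The case without imports, Theorem 3(c)

Write $X=X'+X''$, where $X'$ and $X''$ are independent with Lévy measure $Q/2$.

**Step 1: the halves have zero relative entropy rate.** Let $\Lambda_n=\|Q_n\|=-\log\Pr(X_{1:n}=0)$. By assumption $\Lambda_{n+1}-\Lambda_n\to0$, so $\Lambda_n=o(n)$.

The vectors $X'_{1:n}$ and $X_{1:n}$ are sums of $\operatorname{Pois}(\Lambda_n/2)$ and $\operatorname{Pois}(\Lambda_n)$ many jumps with the same law. By the data processing inequality [7], the Kullback–Leibler divergence of the first from the second is at most $\Lambda_n/2=o(n)$.

Now apply the chain rule and Pinsker's inequality. Along some sequence $k\to\infty$, the total variation distance between

$$
\Pr(X'_1\in\cdot\mid X'_{-k:0}=x)\quad\text{and}\quad\Pr(X_1\in\cdot\mid X_{-k:0}=x),
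$$

evaluated at $x=X'_{-k:0}$, tends to zero in probability.

**Step 2: the halves are Poisson autoregressions.** The second of these laws is a mixture of Poisson laws. By the Cauchy–Schwarz inequality, its pgf satisfies

$$
\phi(w)^2\le\phi(2w-1),\qquad 1/2\le w\le1.\tag{S4}
$$

By Step 1 and martingale convergence, (S4) holds almost surely for the pgf $\psi_1$ of $X_1'$ given its own infinite past. It holds likewise for the corresponding pgf $\psi_2$ of $X_1''$.

By independence, $\mathbb E\{\psi_1(w)\psi_2(w)\mid\mathcal F_0\}=e^{\lambda_1(w-1)}$. Therefore (S4) gives

$$
\mathbb E\big[\{\psi_1(w)\psi_2(w)\}^2\mid\mathcal F_0\big]\le e^{2\lambda_1(w-1)} .
$$

The conditional variance of $\psi_1(w)\psi_2(w)$ thus vanishes. So almost surely $\psi_1(w)\psi_2(w)=e^{\lambda_1(w-1)}$ for all rational $w\in[1/2,1]$, and hence for all $w$.

By Raikov's theorem, $\psi_1$ and $\psi_2$ are Poisson pgfs. Write $\lambda_1=f(X_{\le0})$, and let $g$ give the conditional mean of a half as a function of its own past. Then

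$$
g(X'_{\le0})+g(X''_{\le0})=f(X'_{\le0}+X''_{\le0})\quad\text{almost surely}.\tag{S5}
$$

Since $f>0$ and the two summands are i.i.d., $g>0$ almost surely.

**Step 3: additivity implies linearity.** Fix $k$, and let $a$ and $b$ denote the pasts of $X'$ and $X''$ up to time $-k$. Given these, every pair of continuations of length $k$ has positive probability. Index continuations by lag, so that $x_i$ is the value at time $1-i$. For almost every $(a,b)$, (S5) yields

$$
g(a,x)+g(b,y)=f(a+b,x+y)\qquad\text{for all }x,y\in\mathbb N_0^k .
$$

With $e_i$ the $i$th unit vector, it follows that

$$
g(a,x+e_i)-g(a,x)=g(b,e_i)-g(b,0).
$$

The two sides are independent. So they equal a constant $\alpha_i$, which does not depend on $x$ and is nonnegative because $g\ge0$. We obtain

$$
\lambda_1=r_k+\sum_{i=1}^k\alpha_iX_{1-i},
$$

where $r_k=f(X_{\le-k},0)\ge0$ is $\mathcal F_{-k}$-measurable. Full conditional support makes the coefficients unique, so they do not depend on $k$. The $r_k$ therefore decrease to a limit $\nu_1\ge0$, which is measurable with respect to $\bigcap_s\mathcal F_s$. ∎

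## D Proofs for Section 5

### D.1 Universal forecasting, Theorem 4

Let $\mu=\mathbb EX_0$. Let $P_L$ be the law of $X_{1:L}$ and $\mathcal H_L$ its entropy. A finite mean implies finite entropy, and $\mathcal H_L/L$ decreases to the entropy rate $\mathcal H$ [7].

**Step 1: the model.** Take $L>(\mu+1)/R$, $D=L^2$ and $M\ge L$. Use geometric imports with $\Pr(\varepsilon_t=k)=(1-\gamma)\gamma^k$. Start from the measure

$$
\omega_0(y)=L^{-2}\big\{P_L(y)+\mathbf 1_{\{|y|=1\}}\big\},\qquad 0<|y|\le M .
$$

It satisfies $\sum_y\omega_0(y)|y|\le(\mu+1)/L<R$. Add mass at most $1/L$ at $(1,\dots,1)$ to obtain a measure $\omega$ with $\sum_y\omega(y)|y|=R$. Then

$$
\|\omega\|\le3/L,\qquad \omega(y)\ge L^{-2}P_L(y)\quad\text{for }0<|y|\le M.\tag{S6}
$$

Let $P^*$ be the stationary pattern model with these ingredients.

**Step 2: a lower bound on the likelihood.** With some probability $c>0$, no outbreak imported at a time $s\le0$ has cases after time 0. Indeed, the corresponding events for different $s$ are independent, each has probability at least $1-\gamma$, and their failure probabilities are summable. Summability holds because an outbreak of size $S$ lasts at most $(D+L)S$ steps. Given this event, the process evolves from an empty past.

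Let $n$ be a multiple of $L$, and cut $x\in\mathbb N_0^n$ into consecutive blocks $x^b$ of length $L$. Set $x_t=0$ for $t\le0$. Call a block *regular* if $0<|x^b|\le M$ and at least one of the $D$ counts preceding it is positive.

One way to generate $x$ is the following. At the first time of each regular block, exactly one pattern starts, and it equals $x^b$. No other pattern starts at times $1,\dots,n$. There are no imports in regular blocks, and all cases in the other blocks are imports.

We compute its probability from (4). We have $\sum_{t\le n}\bar x_t\le|x|$, and $\bar x_t\ge1/D$ at the start of a regular block. Hence

$$
P^*(x)\ge c\,e^{-\|\omega\|\,|x|}(1-\gamma)^n\prod_{b\text{ regular}}\frac{\omega(x^b)}D\prod_{b\text{ not regular}}\gamma^{|x^b|}.
$$

By (S6),

$$
\begin{aligned}
-\log P^*(x)\le{}&-\log c+\frac{3|x|}L-n\log(1-\gamma)+\sum_b\{4\log L-\log P_L(x^b)\}\\
&+\log(1/\gamma)\sum_{b\text{ not regular}}|x^b| .
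\end{aligned}\tag{S7}
$$

**Step 3: the other blocks contain few cases.** Define

$$
u_L=\mathbb E\big[X_0;\ \text{at most }L\text{ of }X_{-L^2},\dots,X_{-1}\text{ are positive}\big],
$$

$$
u_{L,M}=L^{-1}\,\mathbb E\big[|X_{1:L}|;\ |X_{1:L}|>M\big].
$$

If a block is preceded by $D=L^2$ zeros, then each time in it has at most $L$ positive counts among its $L^2$ predecessors. So, for fixed $L$, the expectation under $P$ of the last sum in (S7) is at most $n(u_L+u_{L,M})+O(1)$. The $O(1)$ term accounts for the first $L$ blocks.

Clearly $u_{L,M}\to0$ as $M\to\infty$. Also $u_L\to0$ as $L\to\infty$. To see this, let $\mathcal I$ be the invariant $\sigma$-field. By the ergodic theorem, the frequency of positive counts in the past converges to $\Pr(X_0>0\mid\mathcal I)$. This limit is almost surely positive on $\{X_0>0\}$, so dominated convergence applies.

**Step 4: conclusion.** The sum in the definition of $d(P\|P^*)$ equals $\mathbb E_P\{-\log P^*(X_{1:n})\}-\mathcal H_n$. It is nondecreasing in $n$, so it suffices to consider multiples of $L$. Taking expectations in (S7) gives

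$$
d(P\|P^*)\le\Big(\frac{\mathcal H_L}L-\mathcal H\Big)+\frac{3\mu+4\log L}L-\log(1-\gamma)+(u_L+u_{L,M})\log\frac1\gamma .
$$

Choose $\gamma$ small, then $L$ large, then $M$ large. ∎

### D.2 A single forecaster, Corollary 2

Take $R=1/2$ and rational $\gamma$ in D.1. Rounding the masses of $\omega$ up to sufficiently close rationals preserves (S6) and subcriticality, which is all that Steps 2–4 use.

Enumerate the subcritical pattern models with geometric imports and rational parameters as $P^*_1,P^*_2,\dots$, and put $\bar P=\sum_j2^{-j}P_j^*$. Since $\bar P\ge2^{-j}P_j^*$ for each $j$, we obtain $d(P\|\bar P)\le\inf_jd(P\|P_j^*)=0$. ∎
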